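# On the computational threshold for clustering under non-isotropic Gaussian mixture models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many observations are needed to cluster efficiently a balanced mixture of two $n$-dimensional Gaussians with separated means and arbitrary unknown covariance matrices. For each such mixture, the answer is an explicit number $m_*\in[n,n^2]$ determined by the trace, the Frobenius norm and the operator norm of the standardized covariance difference. With $m_*$ observations, up to logarithmic factors, a spectral algorithm attains the misclustering probability of the oracle linear discriminant. Below $m_*$, up to factors polynomial in the degree, $\log n$ and the conditioning of the standardized components, no polynomial of the data is correlated with the partition. In particular, the quadratic barrier known for equal covariances disappears under very small heteroscedasticity.

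**MSC2020:** 62H30, 62H25, 68Q17. **Keywords:** clustering, high-dimensional regime, low-degree polynomials, misclustering probability.

## 1. Introduction

Spectral clustering assigns labels by means of the leading eigenvectors of a matrix computed from the data. It is popular because it is cheap and needs no starting value. For a two-component Gaussian mixture with $m$ observations in dimension $n$, one wants to know whether such a method can match the linear discriminant of an oracle who knows the parameters, and how large $m$ must be.

For isotropic noise, both questions are well understood; see Cai and Zhang (2018), Abbe, Fan and Wang (2022) and Ndaoud (2022). For unequal covariances, Chen and Zhang (2021) obtained optimal error exponents in bounded dimension, and Huang and Gu (2025) treated high dimensions when the means dominate the spectrum of the noise. Kawamoto, Goto and Tsukuda (2026), whose paper is our starting point, analyzed the sign of the first principal component score for general covariances. They require a mean separation much larger than the largest within-cluster standard deviation. They also point out a gap to the oracle linear rule, which for unequal covariances is that of Anderson and Bahadur (1962).

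Methods that need no Euclidean separation were given by Brubaker and Vempala (2008), Kalai, Moitra and Valiant (2010) and Hardt and Price (2015), with sample sizes that are large powers of $n$ in this setting. The closest work is Davis, Díaz and Wang (2021). For *equal* covariances, they attained the optimal error exponent with about $n$ observations by integer programming, and with about $n^2$ observations by a spectral method. They conjectured, with supporting evidence, that polynomial-time methods need $n^2$ observations.

These results leave open the sample size that efficient methods need for a given pair of unequal covariances. In this paper, we show that it is
$$
m_*=\max\left\{n,\ \min\left\{n^2,\ \frac{n^{3/2}}{\|\Delta\|_F^2},\ \frac{n^{3/2}}{\|\Delta\|\,|\operatorname{tr}\Delta|},\ \frac{n^{5/3}}{|\operatorname{tr}\Delta|^{4/3}}\right\}\right\},\tag{1.1}
$$
where $\Delta$ is the standardized covariance difference and $1/0=\infty$. Above $m_*$, one algorithm, which knows none of the parameters, attains the Anderson–Bahadur error up to a factor $1+o(1)$. Between $n$ and $m_*$, we prove a matching lower bound against low-degree polynomials. The lower bound holds for each fixed mixture, with only its orientation hidden.

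## 2. Model and spectral clustering algorithm

We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. For a symmetric matrix $B$, let $\gamma(B)$ be a unit eigenvector whose eigenvalue has the largest modulus.

Let $\theta$ be uniform on $\{-1,1\}$, and let
$$X\mid\{\theta=j\}\sim\mathcal N_n(j\mu,\Sigma_j),$$
where $\mu$ and the positive definite matrices $\Sigma_{\pm1}$ are unknown. From independent copies $(\theta_i,X_i)$, $i=1,\dots,m$, we observe only the $X_i$. The oracle linear error is
$$R_*=\inf_{b\ne0,\ c\in\mathbb R}\mathbb P\big(\theta(\langle b,X\rangle-c)\le0\big).$$

Put $\Sigma=(\Sigma_1+\Sigma_{-1})/2$ and $\Gamma=\mathbb EXX^\top=\Sigma+\mu\mu^\top$, and define
$$\mu_\circ=\Gamma^{-1/2}\mu,\qquad \Delta=\tfrac12\Gamma^{-1/2}(\Sigma_1-\Sigma_{-1})\Gamma^{-1/2},$$
$$\lambda=\|\Delta\|,\qquad h=\|\Delta\|_F,\qquad t=|\operatorname{tr}\Delta|.$$
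The components of $\Gamma^{-1/2}X$ have covariances $\Omega_j=I-\mu_\circ\mu_\circ^\top+j\Delta$, so $\lambda\le1$. Also $\|\mu_\circ\|^2=\mu^\top\Sigma^{-1}\mu/(1+\mu^\top\Sigma^{-1}\mu)$. Neither $R_*$ nor $m_*$ changes under an invertible linear transformation of the data.

The algorithm divides the sample into two halves. In each half it forms disjoint blocks $0,\dots,6$, each of $N=\lfloor m/28\rfloor$ pairs of observations, and runs the following steps.

**Step 1 (standardization).** Let $\hat\Gamma$ be the sample second moment matrix of $N$ observations of block 0, and replace every other observation by $x=\hat\Gamma^{-1/2}X$. For the pairs $(x_i,x_i')$ of block $k\ge1$, put $Y_i=x_ix_i^\top-x_i'x_i'^\top$. For a vector $v$ and a symmetric matrix $B$, define
$$\hat T_k(v)=\frac1N\sum_i\langle v,x_i\rangle Y_i,\qquad \hat T_k^*(B)=\frac1N\sum_i\langle B,Y_i\rangle x_i,$$
$$\hat K_k(B)=\frac1N\sum_i\langle B,Y_i\rangle x_ix_i^\top-2B.$$

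**Step 2 (five directions).** Let $v=\hat T_1^*(I)$ and $z=\gamma(\hat T_3(v))$. Let $w_1$ be a leading right singular vector of the $n\times n$ matrix $\hat T_1^*\hat T_2$. Define further unit vectors by
$$w_2=\gamma(\hat T_3(w_1)),\quad w_3=\gamma(\hat K_3(I)),\quad w_4=\gamma(\hat K_3(vv^\top)),\quad w_5\propto\hat T_4^*(zz^\top).$$

**Step 3 (parameters).** For $w\in\{w_1,\dots,w_5\}$, let $\hat p_3=\hat T_5^*(ww^\top)$ and $\hat p_4=\hat K_5(ww^\top)w$. Keep the $w$ that maximizes $|\langle w,\hat p_3\rangle|+|\langle w,\hat p_4\rangle|$, and take a real solution of
$$3\hat s\hat\delta=\langle w,\hat p_3\rangle,\qquad 3\hat\delta^2-2\hat s^4=\langle w,\hat p_4\rangle.$$
With $\mathcal M_a(B)=\|a\|^2B+aa^\top B+Baa^\top$, set
$$\hat a=\frac{3\hat\delta\hat p_3-2\hat s\hat p_4}{3\hat\delta^2+4\hat s^4},\qquad \hat A=\mathcal M_{\hat a}^{-1}\big(\hat T_6(\hat a)\big).$$

**Step 4 (linear rule).** Let $\omega=(n/m)^{1/4}\log^3m$ and $Z\sim\mathcal N(0,1)$. For a unit vector $b$, put
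$$\hat V_j(b,c)=\langle b,\hat a\rangle-jc+\big(1-\langle b,\hat a\rangle^2+jb^\top\hat Ab\big)_+^{1/2}Z.$$
Let $\mathcal B$ be a set of unit vectors whose pairs $(\langle b,\hat a\rangle,b^\top\hat Ab)$ form a $1/m$-net of all such pairs. Choose $(\hat b,\hat c)$ to minimize $\sum_j\mathbb P_Z(\hat V_j(b,c)\le\omega)$ over $b\in\mathcal B$ and $c\in[-m,m]\cap m^{-1}\mathbb Z$. The resulting rule is $\operatorname{sign}(\langle\hat b,\hat\Gamma^{-1/2}X\rangle-\hat c)$.

Finally, put $\hat\mu=\hat\Gamma^{1/2}\hat a$ in each half, and multiply the second rule by the sign of $\hat\mu_{(1)}^\top\hat\Gamma_{(1)}^{-1}\hat\mu_{(2)}$. Applying each rule to the opposite half gives the labels $\hat\theta_1,\dots,\hat\theta_m$. If a step is undefined, or if $\|\hat a\|$ or $\|\hat A\|$ exceeds 2, the labels are arbitrary.

The algorithm uses polynomially many elementary operations and eigendecompositions. Only the construction of $\mathcal B$ needs comment. In an eigenbasis of $\hat A$, each of $\|b\|^2$, $\langle b,\hat a\rangle$ and $b^\top\hat Ab$ is a sum over coordinates. After all coordinates and eigenvalues are rounded to multiples of $m^{-3}$, these sums take polynomially many values, and dynamic programming finds one $b$ for every attainable triple. Normalizing those with $|\|b\|^2-1|\le m^{-2}$ gives $\mathcal B$.

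## 3. Main results

The first theorem places no restriction on the covariance matrices.

**Theorem 3.1.** For every $\eta_0>0$ there is a constant $C=C(\eta_0)$ with the following property. Suppose that $m\ge2$,
$$\mu^\top\Sigma^{-1}\mu\ge\eta_0\qquad\text{and}\qquad m\ge Cm_*\log^{16}m .$$
Then there is a random sign $\varsigma$ such that, for all $i=1,\dots,m$,
$$\mathbb P(\hat\theta_i\ne\varsigma\theta_i)\le\Big\{1+C\Big(\frac nm\Big)^{1/4}\log^4m\Big\}R_*+m^{-7}.$$

For the converse, fix any $(\mu,\Sigma_1,\Sigma_{-1})$. Let $U$ be an independent Haar matrix in $SO(n)$, and suppose that we observe
$$x_i=U\Gamma^{-1/2}X_i,\qquad i=1,\dots,m.\tag{3.1}$$
Thus exact standardization is given for free, and only the orientation is unknown. The product $\theta_1\theta_2$ records whether two observations belong to the same cluster. Let $\kappa\in(0,1]$ be the smallest eigenvalue occurring in $\Omega_1$ or $\Omega_{-1}$.

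**Theorem 3.2.** There is an absolute constant $C$ with the following property. Suppose that $m,n,D\ge2$ and
$$\max\{m,n\}\le\frac{\kappa^4m_*}{CD^{15}\log^2n}.\tag{3.2}$$
Then every polynomial $f$ of degree at most $D$ in the observations (3.1) satisfies
$$\big|\mathbb E[f\,\theta_1\theta_2]\big|\le\frac{CD^2}{\kappa}\sqrt{\frac n{m_*}}\ (\mathbb Ef^2)^{1/2}.$$
The coefficients of $f$ may depend on $\mu$, $\Sigma_1$ and $\Sigma_{-1}$.

**Remark 1.** Each term of (1.1) is needed, as the following examples show.

| Covariance structure | Order of $m_*$ |
|---|---|
| $\Sigma_1=\Sigma_{-1}$ | $n^2$ |
| $\Delta$ has eigenvalues $\pm\varepsilon$ in equal numbers, $n^{-3/4}\le\varepsilon\le n^{-1/4}$ | $n^{1/2}\varepsilon^{-2}$ |
| $\Delta$ has one eigenvalue $1/2$, and all others equal $n^{-3/4}$ | $n^{5/4}$ |
| $\Sigma_j=(1+j\varepsilon)\Sigma$, $n^{-5/4}\le\varepsilon\le n^{-1/2}$ | $n^{1/3}\varepsilon^{-4/3}$ |

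In the last example, a relative difference in scale of $1/n$ already lowers the threshold to $n^{5/3}$. A difference of $n^{-1/2}$ lowers it to $n$.

**Remark 2.** The obstacle between $n$ and $m_*$ is computational. Suppose that Step 2 is replaced by a search over a $1/2$-net of the sphere, using median-of-means estimates from block 1 of the criterion in Step 3. The net has at most $5^n$ points, so these estimates are simultaneously within $O(\sqrt{(n+\log m)/m})$ of their means with probability $1-m^{-10}$. The proof below then gives Theorem 3.1 with $n$ in place of $m_*$, in exponential time. For $m\le n$, every procedure invariant under $GL(n)$ is useless, because this group acts transitively on linearly independent $m$-tuples.

**Remark 3.** Theorem 3.2 is an unconditional statement about polynomials, in the framework of Schramm and Wein (2022). It is evidence, but not proof, that all polynomial-time algorithms fail. That interpretation needs some condition on $\kappa$, since lattice methods succeed with about $n$ observations when the covariances are equal and the noise in the discriminant direction is zero or exponentially small (Zadik et al., 2022; Diakonikolas and Kane, 2022). We have not optimized the powers of $D$, $\kappa$ and the logarithms.

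The next corollary describes the transition from chance level to the oracle error.

**Corollary 3.3.** Consider a sequence of models with $n\to\infty$ and $\mu^\top\Sigma^{-1}\mu\ge\eta_0$.

1. If $m/(m_*\log^{16}m)\to\infty$, the expected proportion of misclustered observations is at most $(1+o(1))R_*+m^{-7}$. If also $mR_*\to0$, all observations are correctly clustered with probability tending to one. The last condition holds when $\mu^\top\Sigma^{-1}\mu\ge2\log m$.
2. If $\kappa=n^{-o(1)}$ and $n\le m\le m_*n^{-\varepsilon}$ for a fixed $\varepsilon>0$, then every polynomial of degree at most $n^{\varepsilon/16}$ in (3.1) has $\mathbb E(f-\theta_1\theta_2)^2\ge1-o(1)$.

The corollary follows from the two theorems, a union bound, and the inequality $R_*\le\Phi(-\sqrt{\mu^\top\Sigma^{-1}\mu})$, where $\Phi$ is the standard normal distribution function. To verify this inequality, take $b=\Sigma^{-1}\mu$ and $\sigma_j^2=b^\top\Sigma_jb$. The threshold that equalizes the two errors gives $\Phi(-2\langle b,\mu\rangle/(\sigma_1+\sigma_{-1}))$, and $\sigma_1+\sigma_{-1}\le2(b^\top\Sigma b)^{1/2}$.

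Finally, we compare our conditions with those of Kawamoto, Goto and Tsukuda (2026). Their consistency result requires
$$\frac{\|\mu\|^2}{\max_j\|\Sigma_j\|}\gg\max\Big\{\frac n{\sqrt m},\ n^{1/3},\ \log m\Big\}.$$
The left side is at most $\mu^\top\Sigma^{-1}\mu$ and can be arbitrarily smaller. Above the threshold, Corollary 3.3 needs only $\mu^\top\Sigma^{-1}\mu\ge2\log m$. On the other hand, their result allows $m<n$ under a very large Euclidean separation, which ours does not. When $\Delta=0$, we recover the quadratic sample size of Davis, Díaz and Wang (2021).

## 4. Proofs

### 4.1. Proof of Theorem 3.1

The ingredients of Step 2 have precedents. The vector $v$ estimates the skewness vector of Móri, Rohatgi and Székely (1993), and $\hat K(I)$ is the fourth-order matrix of Cardoso (1989). Skewness has been used for unsupervised discrimination in fixed dimension (Loperfido, 2013; Radojičić, Nordhausen and Virta, 2025). Unfolding and partial traces come from tensor PCA (Richard and Montanari, 2014; Hopkins et al., 2016).

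Put
$$\nu=\sqrt{n/m}\,\log^4m.$$
In this subsection, constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $\eta_0$, and $O(\cdot)$ refers to $\|\cdot\|$. Every bound on a random quantity is asserted outside an event of probability $O(m^{-8})$, and only boundedly many such bounds are used. By enlarging $C$, we may take $m$ large and both $\nu$ and $\omega\log m$ small.

Let
$$W=\hat\Gamma^{-1/2}\Gamma^{1/2},\qquad a=W\mu_\circ,\qquad A=W\Delta W^\top,\qquad G=WW^\top.$$
Given block 0, the standardized observations satisfy
$$x\mid\{\theta=j\}\sim\mathcal N_n(ja,\ G-aa^\top+jA).\tag{4.1}$$

*Proof of Theorem 3.1.* By Lemma 4.5 below, each half $k=1,2$ determines a sign $\varsigma_k$ such that $(\hat a,\hat A)=\varsigma_k(a,A)+O(\nu)$. Changing the sign of $(a,A)$ in (4.1) exchanges the labels. Hence, by Lemma 4.6, the rule from half $k$ predicts $\varsigma_k\theta$ for an independent observation with error at most $(1+O(\omega\log m))R_*+O(m^{-10})$.

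By Lemma 4.2, $\Gamma^{-1/2}\hat\mu_{(k)}=\varsigma_k\mu_\circ+O(\nu)$ and $\Gamma^{1/2}\hat\Gamma_{(1)}^{-1}\Gamma^{1/2}=I+O(\nu)$. The sign used to align the two rules is therefore $\varsigma_1\varsigma_2$. The theorem follows with $\varsigma=\varsigma_1$. ∎

Call a random vector *cubic* if its entries are polynomials of degree at most three in a standard Gaussian vector, with coefficients depending on two independent uniform signs. Gaussian hypercontractivity, applied given the signs, yields
$$(\mathbb E\|\xi\|^q)^{1/q}\lesssim q^{3/2}(\mathbb E\|\xi\|^2)^{1/2},\qquad q\ge2.\tag{4.2}$$

**Lemma 4.1.** Let $(\xi_i,\zeta_i)$, $i\le N$, be independent copies of a cubic vector $(\xi,\zeta)\in\mathbb R^{d_1}\times\mathbb R^{d_2}$, with $d_1\le N$ and $d_2\le m^2$. If $\mathbb E\xi\xi^\top\preceq\beta_1^2I$ and $\mathbb E\zeta\zeta^\top\preceq\beta_2^2I$, then
$$\Big\|\frac1N\sum_i\xi_i\zeta_i^\top-\mathbb E\xi\zeta^\top\Big\|\lesssim\nu\beta_1\beta_2\sqrt{\frac{d_1+d_2}n},\qquad \Big\|\frac1N\sum_i\zeta_i-\mathbb E\zeta\Big\|\lesssim\nu\sqrt{\frac{\mathbb E\|\zeta\|^2}n}.$$

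*Proof.* We use the matrix Rosenthal inequality (Chen, Gittens and Tropp, 2012, Theorem A.1, after symmetrization and dilation). For independent copies $M_i$ of a $d_1\times d_2$ matrix $M$ and $q\ge2\log(d_1+d_2+1)$, it states that
$$\Big(\mathbb E\Big\|\sum_{i\le N}(M_i-\mathbb EM)\Big\|^q\Big)^{1/q}\lesssim\sqrt{qN\big(\|\mathbb EMM^\top\|+\|\mathbb EM^\top M\|\big)}+q\,(N\mathbb E\|M\|^q)^{1/q}.$$
Take $M=\xi\zeta^\top$ and $q=10\log m$. By (4.2) and the Cauchy–Schwarz inequality, the right side is at most a constant times
$$\beta_1\beta_2\big\{\sqrt{qN(d_1+d_2)}+q^4\sqrt{d_1d_2}\big\}.$$
Markov's inequality gives the first bound outside an event of probability $m^{-10}$. For the second, apply the first with $\xi=1$ to each coordinate of $\zeta$, and sum the squares. ∎

The next lemma shows that standardization preserves the three quantities in (1.1). The trace requires the most care.

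**Lemma 4.2.** We have $\|W^\top W-I\|=\|G-I\|\lesssim\nu$. Moreover, $\|a\|\asymp1$, $\|A\|\asymp\lambda$, $\|A\|_F\asymp h$, and
$$|\operatorname{tr}A-\operatorname{tr}\Delta|\lesssim\nu(t+h+h^2).$$

*Proof.* Write the observations of block 0 as $y_i=\Gamma^{-1/2}X_i=\theta_i\mu_\circ+\Omega_{\theta_i}^{1/2}g_i$ with standard Gaussian $g_i$. Let $S=N^{-1}\sum y_iy_i^\top$ and $S_0=N^{-1}\sum g_ig_i^\top$. By Lemma 4.1, both equal $I+O(\nu)$. Since $W^\top W=S^{-1}$, all claims but the last follow.

We have $\|\Omega_j^{1/2}-I\|_F\le\|\Omega_j-I\|_F\le1+h$. Thus the centered matrix $y_iy_i^\top-g_ig_i^\top$ has mean squared Frobenius norm $O(n(1+h)^2)$. Lemma 4.1 gives $\|S-S_0\|_F\lesssim\nu(1+h)$, and so
$$\operatorname{tr}A=\operatorname{tr}(\Delta S^{-1})=\operatorname{tr}(\Delta S_0^{-1})+O(\nu h(1+h)).$$
For a fixed unit vector $e$, the variable $N/(e^\top S_0^{-1}e)$ is $\chi^2_{N-n+1}$. Hence
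$$e^\top S_0^{-1}e=\frac N{N-n+1}+O(\nu/\sqrt n)$$
simultaneously over an eigenbasis of $\Delta$. The absolute eigenvalues of $\Delta$ sum to at most $\sqrt nh$. Therefore $\operatorname{tr}(\Delta S_0^{-1})=\operatorname{tr}\Delta+O(\nu t+\nu h)$. ∎

From now on, condition on block 0. The cumulant generating function of $x$ at $u$ is
$$\tfrac12u^\top(G-aa^\top)u+\log\cosh\big(\langle a,u\rangle+\tfrac12u^\top Au\big).\tag{4.3}$$
Its terms of orders three and four show that $\mathbb E\hat T_k=T$ and $\mathbb E\hat K_k(B)=K(B)+2(GBG-B)$, where
$$T(v)=\langle a,v\rangle A+a(Av)^\top+(Av)a^\top,\qquad T^*(B)=\langle A,B\rangle a+2ABa,$$
$$K(B)=\langle A,B\rangle A+2ABA-2(a^\top Ba)aa^\top.$$

Relative to the decomposition $\mathbb Ra\oplus a^\perp$, the map $\mathcal M_a$ multiplies the blocks of a matrix by $3\|a\|^2$, $2\|a\|^2$ and $\|a\|^2$. Thus $\mathcal M_a$ and its inverse are bounded in both matrix norms. Since $T(a)=\mathcal M_a(A)$,
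$$\|T(a)\|\asymp\lambda,\qquad\|T\|\asymp h.\tag{4.4}$$
Here the norm of a linear map from vectors to matrices is $\|T\|=\sup_{\|v\|=1}\|T(v)\|_F$.

**Lemma 4.3.** Let $v$, a symmetric $B$, and a matrix $F$ with at most $n$ rows be independent of block $k$. Put $\beta(B)=\|B\|_F+|\langle A,B\rangle|$. Then

- (a) $\|\hat T_k(v)-T(v)\|\lesssim\nu\|v\|$;
- (b) $\|F(\hat T_k^*(B)-T^*(B))\|\lesssim\nu\beta(B)\|F\|_F/\sqrt n$;
- (c) $\|\hat K_k(B)-K(B)\|\lesssim\nu\beta(B)$;
- (d) $\|\hat T_1^*\hat T_2-T^*T\|\lesssim\nu^2\sqrt n+\nu h+\nu h^2$.

*Proof.* Write $Y=(\theta-\theta')A+Y^\circ$, where $Y^\circ$ is centered given the labels. The variance formula for Gaussian quadratic forms gives $\mathbb E\langle B,Y^\circ\rangle^2\lesssim\|B\|_F^2$. Hence $\mathbb E\langle B,Y\rangle^2\lesssim\beta(B)^2$.

We now use (4.2) and Lemma 4.1. For (a), take the pairs $(x,\langle v,x\rangle x)$ and $(x',\langle v,x\rangle x')$. For (b), take $\zeta=\langle B,Y\rangle Fx$. For (c), take the pair $(x,\langle B,Y\rangle x)$ and note that $\|GBG-B\|\lesssim\nu\|B\|$.

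For (d), let $R$ be a linear map from vectors to symmetric matrices that is independent of block $k$. The pair $(x,R^*Y)$ gives
$$\|(\hat T_k-T)^*R\|\lesssim\nu(\|R\|+\|R^*A\|).\tag{4.5}$$
Treating $(\theta-\theta')A$ and $Y^\circ\in\mathbb R^{n^2}$ separately in Lemma 4.1 gives $\|\hat T_2-T\|\lesssim\nu h+\nu\sqrt n$. Also $\|T^*A\|\lesssim h^2$, and (b) gives $\|\hat T_2^*A\|\lesssim h^2+\nu h$. Apply (4.5) with $(k,R)=(1,\hat T_2)$ and $(2,T)$ to the two terms of
$$\hat T_1^*\hat T_2-T^*T=(\hat T_1-T)^*\hat T_2+T^*(\hat T_2-T).\qquad∎$$

The following lemma is where the four terms of (1.1) enter.

**Lemma 4.4.** There is $\epsilon=\epsilon(\eta_0)>0$ such that $\max_{l\le5}|\langle a,w_l\rangle|\ge\epsilon$.

*Proof.* Implied constants in this proof do not depend on $\epsilon$, which is chosen small in terms of them. We repeatedly use the inequality
$$|\gamma(B)^\top B_0\gamma(B)|\ge\|B_0\|-2\|B-B_0\|\tag{4.6}$$
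for symmetric $B$ and $B_0$. Set
$$Q=n^{3/2}/m_*=\min\big\{\sqrt n,\ \max\{n^{-1/2},\ h^2,\ \lambda t,\ t^{4/3}n^{-1/6}\}\big\}.$$
If $C$ is large enough, then $\nu^2\sqrt n\le\epsilon^4Q$. In particular, $\nu\le\epsilon^2$.

*Case 1: $h^2\ge\epsilon^2Q$.* Here $\nu^2\sqrt n\le\epsilon^2h^2$ and $\nu\le\epsilon h$, so the error in Lemma 4.3(d) is $O(\epsilon h^2)$. By (4.4), $\|T^*Tw_1\|\gtrsim h^2$, and thus $\|T(w_1)\|_F\gtrsim h$.

Suppose that $|\langle a,w_1\rangle|<\epsilon$. The formula for $T$ then forces $\|Aw_1\|\gtrsim h$, and
$$\hat T_3(w_1)=a(Aw_1)^\top+(Aw_1)a^\top+O(\epsilon h).$$
The main term has norm at least $\|a\|\|Aw_1\|$. By (4.6), $2|\langle a,w_2\rangle|\ge\|a\|-O(\epsilon)$.

*Case 2: $h^2<\epsilon^2Q$ and $Q=n^{-1/2}$.* Here $\nu\sqrt n\le\epsilon^2$ and $|\operatorname{tr}A|\lesssim\sqrt nh$. Hence $\beta(I)\lesssim\sqrt n$ and $\|(\operatorname{tr}A)A+2A^2\|\lesssim\sqrt nh^2\le\epsilon^2$. It follows that
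$$\hat K_3(I)=-2\|a\|^2aa^\top+O(\epsilon^2),$$
and (4.6) gives $|\langle a,w_3\rangle|\gtrsim1$.

In the remaining cases, $h^2<\epsilon^2Q$ and $Q>n^{-1/2}$, so $Q\le\max\{\lambda t,t^{4/3}n^{-1/6}\}$. Put
$$\varrho=\min\{1,(t^2/n)^{1/6}\},\qquad\chi=\max\{\lambda,\varrho\}\le1.$$
Considering $t\le\sqrt n$ and $t>\sqrt n$ separately gives $Q\le t\chi$ and $Q\le\sqrt n\chi^4$. We also have $Q\le t^2$. Indeed, either $\lambda^2<Q\le\lambda t$, or $Q\le t^{4/3}n^{-1/6}\le t^{4/3}Q^{1/3}$. Consequently,
$$\lambda\le h\le\epsilon t,\qquad h^2\le\epsilon^2t,\qquad\nu\le\epsilon^2\min\{t,\chi^2\},\qquad\nu^2\sqrt n\le\epsilon^4t\chi.\tag{4.7}$$
Lemma 4.2 now gives $|\operatorname{tr}A|\asymp t$. By Lemma 4.3(b) with $F=I,a^\top,A$, and since $h\le\sqrt n\lambda$, we can write $v=(\operatorname{tr}A)a+2Aa+\xi$ with
$$\|\xi\|\lesssim\nu(\sqrt n+t),\qquad|\langle a,\xi\rangle|\lesssim\nu(1+t)\lesssim\epsilon t,\qquad\|A\xi\|\lesssim\nu(h+\lambda t).\tag{4.8}$$
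In particular, $|\langle a,v\rangle|\asymp t$ and $\|v\|\lesssim t+\nu\sqrt n$.

*Case 3: $\lambda\le\epsilon\varrho$.* Now $\chi=\varrho$ and $\nu\sqrt n\le\varrho^2\sqrt n\le t/\varrho$. Thus $e=v/\|v\|$ satisfies $|\langle a,e\rangle|\gtrsim\varrho$. By Lemma 4.3(c),
$$\hat K_3(ee^\top)=-2\langle a,e\rangle^2aa^\top+O(\lambda^2+\nu).$$
The remainder is $O(\epsilon^2\varrho^2)$, so (4.6) gives $|\langle a,w_4\rangle|\gtrsim1$.

*Case 4: $\lambda>\epsilon\varrho$.* Now $\chi\le\lambda/\epsilon$, so (4.7) gives $\nu\le\epsilon\lambda$ and $\nu^2\sqrt n\le\epsilon\lambda t$. By (4.7) and (4.8), each of $\|T(Aa)\|$, $\|T(\xi)\|$ and $\nu\|v\|$ is $O(\epsilon\lambda t)$. Therefore
$$\hat T_3(v)=(\operatorname{tr}A)T(a)+O(\epsilon\lambda t).$$
By (4.4) and (4.6),
$$|\langle a,T^*(zz^\top)\rangle|=|z^\top T(a)z|\gtrsim\lambda.$$
On the other hand, $\|T^*(zz^\top)\|\lesssim\lambda$, and $\hat T_4^*(zz^\top)$ estimates this vector with error $O(\nu)=O(\epsilon\lambda)$. Hence $|\langle a,w_5\rangle|\gtrsim1$. ∎

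**Lemma 4.5.** For some sign $\varsigma$, we have $\|\hat a-\varsigma a\|+\|\hat A-\varsigma A\|\lesssim\nu$.

*Proof.* For a candidate $w$, let $s=\langle a,w\rangle$ and $\delta=w^\top Aw$. By Lemma 4.3, $\hat p_3$ and $\hat p_4$ are within $O(\nu)$ of
$$p_3=\delta a+2sAw,\qquad p_4=3\delta Aw-2s^3a.$$
These vectors satisfy
$$3\delta p_3-2sp_4=(3\delta^2+4s^4)a\tag{4.9}$$
and $(\langle w,p_3\rangle,\langle w,p_4\rangle)=\Psi(s,\delta)$, where $\Psi(s,\delta)=(3s\delta,\ 3\delta^2-2s^4)$.

The equation $\Psi(s,\delta)=(k_3,k_4)$ always has a real solution, which is unique up to a common sign. Indeed, if $k_3\ne0$, then $s^2$ is the unique positive root of $k_3^2/(3s^2)-2s^4=k_4$. If $k_3=0$, the sign of $k_4$ decides which coordinate vanishes. Moreover, $\Psi$ and its Jacobian determinant $18\delta^2+24s^4$ vanish only at the origin.

By Lemma 4.4, some candidate has $\|\Psi\|\gtrsim1$. For small $\nu$, so does the selected one. Its pair $(s,\delta)$ thus lies in a fixed compact set that excludes the origin. The inverse function theorem, applied uniformly on this set, gives $(\hat s,\hat\delta)=\varsigma(s,\delta)+O(\nu)$. By (4.9), $\hat a=\varsigma a+O(\nu)$. Finally,
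$$\hat T_6(\hat a)=\varsigma T(a)+O(\nu)=\mathcal M_{\hat a}(\varsigma A)+O(\nu),$$
and $\mathcal M_{\hat a}^{-1}$ is bounded. ∎

**Lemma 4.6.** If $(\hat a,\hat A)=(a,A)+O(\nu)$, the rule in Step 4 has error at most $(1+O(\omega\log m))R_*+O(m^{-10})$.

*Proof.* For a unit vector $b$, put $\sigma_j^2=b^\top(G-aa^\top+jA)b$ and
$$V_j(b,c)=\langle b,a\rangle-jc+\sigma_jZ,\qquad R_y(b,c)=\tfrac12\sum_j\mathbb P(V_j(b,c)\le y).$$
Then $R_0$ is the error of the rule $(b,c)$, and $\inf R_0=R_*$.

The event $|Z|\le5\sqrt{\log m}$ fails with probability at most $m^{-10}$. On this event, $|\hat V_j-V_j|\lesssim\sqrt{\nu\log m}$, so $|\hat V_j-V_j|\le\omega$ for large $m$. For $|c|\le m$, the same bound holds when $\hat V_j$ is evaluated at an approximating point of the grid in Step 4. On the same event, truncating $c$ to $[-m,m]$ does not affect whether $V_j\le2\omega$. Hence
$$R_0(\hat b,\hat c)\le\inf R_{2\omega}+O(m^{-10}).$$

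Fix $(b,c)$, and let $k$ be the label with the larger $\sigma_k$. If $\sigma_k<1/(10\sqrt{\log m})$, then
$$\langle b,a\rangle^2=b^\top Gb-(\sigma_1^2+\sigma_{-1}^2)/2\ge0.81,$$
and one of $R_{2\omega}(\pm b,0)$ is at most $m^{-10}$.

Otherwise, replace $c$ by $c+2k\omega$. The two events defining $R_{2\omega}$ become $V_{-k}(b,c)\le0$ and $V_k(b,c)\le4\omega$. For all real $y$ and $0\le d\le1/\sqrt{\log m}$,
$$\Phi(y+d)\le\big(1+O(d\sqrt{\log m})\big)\Phi(y)+m^{-10}.$$
This is clear for $y<-6\sqrt{\log m}$, and otherwise follows from $(\log\Phi)'\lesssim\sqrt{\log m}$. Taking $d=4\omega/\sigma_k$ gives
$$R_{2\omega}(b,c+2k\omega)\le(1+O(\omega\log m))R_0(b,c)+m^{-10}.$$
It remains to take the infimum over $(b,c)$. ∎

### 4.2. Proof of Theorem 3.2

We first reduce the problem to cumulants, following the idea of Schramm and Wein (2022). We generate the cumulants by a recursion of the type used by Nourdin and Peccati (2010), and bound them by high moments of the overlaps between two independent orientations. The role of such overlaps was identified by Bandeira et al. (2022) for testing. Tsirkas, Wang and Zadik (2026) established it for estimation in additive Gaussian models with nonnegative cumulants. Our model is not additive, and we use Bernstein inequalities on $SO(n)$ in place of a sign condition.

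In this subsection, all implied constants are absolute. For an antisymmetric matrix $B$, let
$$\partial_BF(U)=\frac d{ds}F(e^{sB}U)\Big|_{s=0}.$$
Let $E_\iota$ run over the matrices $e_ke_l^\top-e_le_k^\top$ with $k<l$, and put
$$\partial_\iota=\partial_{E_\iota},\qquad\nabla=(\partial_\iota)_\iota,\qquad\mathcal L=-\sum_\iota\partial_\iota^2.$$
These operators do not increase the degree of a polynomial in the entries of $U$. Let $\mathcal L^{-1}F$ be the centered function with $\mathcal L\mathcal L^{-1}F=F-\mathbb EF$. Integration by parts gives
$$\mathbb E[F_1F_2]=\mathbb EF_1\,\mathbb EF_2+\sum_\iota\mathbb E[\partial_\iota\mathcal L^{-1}F_1\cdot\partial_\iota F_2].\tag{4.10}$$

Let $U'$ be an independent copy of $U$. For a tensor-valued function $\xi$, write $[\xi]=\langle\xi(U),\xi(U')\rangle$. Put
$$a_U=U\mu_\circ,\qquad A_U=U\Delta U^\top,\qquad\rho=\langle a_U,a_{U'}\rangle,\qquad\sigma=\langle A_U,A_{U'}\rangle.$$

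*Proof of Theorem 3.2.* Assume that $\mathbb Ef^2=1$. Since $m_*\le n^2$, condition (3.2) forces $n$ to be large.

*Step 1: an exact expansion.* For $z=(z_1,\dots,z_m)\in\mathbb R^{mn}$, let $\ell(z_i)=\langle a_U,z_i\rangle+\frac12z_i^\top A_Uz_i$. Define the power series
$$H(z)=\sum_{i=1}^m\Big\{\log\cosh\ell(z_i)-\tfrac12\langle a_U,z_i\rangle^2\Big\},\qquad P_0(z)=\tanh\ell(z_1)\tanh\ell(z_2).$$
Write $\mathbb E_U$ for expectation given $U$, and $x=(x_1,\dots,x_m)$. As in (4.3),
$$\mathbb E_Ue^{\langle z,x\rangle}=e^{\|z\|^2/2+H(z)},\qquad\mathbb E_U[\theta_1\theta_2e^{\langle z,x\rangle}]=P_0(z)\,\mathbb E_Ue^{\langle z,x\rangle}.$$
Comparing Taylor coefficients shows that, for every polynomial $\varphi(x)$,
$$\mathbb E_U[\theta_1\theta_2\varphi]=\mathbb E_U[P_0(\partial_x)\varphi],\qquad\partial_\iota\mathbb E_U\varphi=\mathbb E_U[(\partial_\iota H)(\partial_x)\varphi].\tag{4.11}$$

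Define $P_{k+1}=\sum_\iota\partial_\iota\mathcal L^{-1}P_k\cdot\partial_\iota H$, and let $\bar P_k$ be the coefficientwise Haar average of $P_k$. Applying (4.10) to each coefficient, and then (4.11), gives
$$\mathbb E[P_k(\partial_x)f]=\mathbb E[\bar P_k(\partial_x)f]+\mathbb E[P_{k+1}(\partial_x)f].$$
All terms of $P_k$ have degree at least $2+3k$ in $z$. The recursion therefore terminates, and
$$\mathbb E[\theta_1\theta_2f]=\sum_{k\ge0}\mathbb E[\bar P_k(\partial_x)f].\tag{4.12}$$

*Step 2: the individual terms.* We can write
$$H=\sum_{(u,v)\in\mathcal T}c_{uv}\sum_i\langle a_U,z_i\rangle^u(z_i^\top A_Uz_i)^v,$$
where $\mathcal T$ consists of the pairs with $u+v$ even and positive, except $(2,0)$. The Taylor coefficients of $\log\cosh$ and $-\log\cos$ agree up to sign, so
$$\sum|c_{uv}|\le-\log\cos(3/2)<3.$$
The inner sum over $i$ equals $\langle S,z^{\otimes(u+2v)}\rangle$, where
$$S(U)=\sum_i(e_i\otimes a_U)^{\otimes u}\otimes(e_ie_i^\top\otimes A_U)^{\otimes v},\qquad[S]=m\rho^u\sigma^v.$$
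Likewise, $P_0$ is a combination of terms $\langle\xi_0,z^{\otimes(u_0+2v_0)}\rangle$ with $[\xi_0]=\rho^{u_0}\sigma^{v_0}$ and $u_0+v_0\ge2$. Its absolute coefficients sum to $\tan^2(3/2)<200$. For each of these tensors, the degree in $U$ is at most the order.

Choose one term $\xi_0$ of $P_0$ and $k$ terms $S_1,\dots,S_k$ of $H$. Apart from their coefficients, they contribute $\langle\mathbb E\xi_k,z^{\otimes l}\rangle$ to $\bar P_k$, where $l=\sum_{j=0}^k(u_j+2v_j)$ and
$$\xi_j=\sum_\iota\partial_\iota\mathcal L^{-1}\xi_{j-1}\otimes\partial_\iota S_j.\tag{4.13}$$
Only terms with $l\le D$ matter, and for these $k<D$.

By the definition of $\kappa$, we may write $x=\tilde x+\sqrt\kappa\,g$, where $g$ is standard Gaussian and independent of $\tilde x$. Let $\mathrm{He}_l$ be the Hermite tensor of order $l$. For a deterministic tensor $\Xi$, we have $\mathbb E\langle\Xi,\mathrm{He}_l(g)\rangle^2\le l!\,\|\Xi\|_F^2$. Gaussian integration by parts thus gives
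$$|\mathbb E\langle\Xi,\partial_x^{\otimes l}f\rangle|=\kappa^{-l/2}\big|\mathbb E[f\langle\Xi,\mathrm{He}_l(g)\rangle]\big|\le(D/\kappa)^{l/2}\|\Xi\|_F.$$

Let $2D\le p\le n$, and suppose that $\bar\rho\ge(D/\kappa)\|\rho\|_{L^{pD}}$ and $\bar\sigma\ge(D/\kappa)^2\|\sigma\|_{L^{pD}}$. By Lemma 4.7 below and Hölder's inequality, the square of the chosen contribution to (4.12), without its coefficients, is at most
$$\bar\rho^{u_0}\bar\sigma^{v_0}\prod_{j=1}^k\frac{\Lambda m}p\,\bar\rho^{u_j}\bar\sigma^{v_j},\qquad\text{where }\Lambda\lesssim D^7\log^2n.\tag{4.14}$$

*Step 3: the choice of $p$.* Let $\alpha=m_*/n$, which exceeds 1 by (3.2), and let $\tau=t^2/n$. The four terms of (1.1) give
$$\alpha\le n,\qquad\alpha h^2\le\sqrt n,\qquad\alpha^2\lambda^2\tau\le1,\qquad\alpha^3\tau^2\le1.$$
Put $r=\max\{n^{-1/2},\alpha\tau\}$. These inequalities and $\lambda\le h$ imply
$$r^2\le\frac1\alpha,\qquad\max\Big\{\tau,\ \frac{h^2r}{\sqrt n},\ \lambda^2r^2\Big\}\le\frac r\alpha.\tag{4.15}$$
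Take $p=2Dnr^2$. Then $2D\le p\le n$, because $\alpha\ge2D$. By Lemma 4.9 and (4.15),
$$\|\rho\|_{L^{pD}}\lesssim Dr,\qquad\|\sigma\|_{L^{pD}}\lesssim D^2r/\alpha.$$
We may therefore take $\bar\rho=Jr$ and $\bar\sigma=J^2r/\alpha$, where $J\ge1$ is an absolute multiple of $D^2/\kappa$.

By (3.2), $\alpha\ge J^2$, so $\bar\sigma\le\bar\rho\le1$. For $(u,v)\in\mathcal T$, it follows that
$$\frac{\Lambda m}p\bar\rho^u\bar\sigma^v\le\frac{\Lambda m}{nr^2}\max\{\bar\rho^4,\bar\rho\bar\sigma\}\le\Lambda J^4\frac m{m_*}\le\frac1{36},$$
where the last step again uses (3.2). Thus (4.14) is at most $\bar\rho^2\,36^{-k}$. Summing over all choices of terms in (4.12), we obtain
$$|\mathbb E[\theta_1\theta_2f]|\le200\,\bar\rho\sum_{k\ge0}(3/6)^k\le400J\sqrt{n/m_*}.\qquad∎$$

The gain of a factor $1/p$ at every step of the recursion is the key to this proof.

**Lemma 4.7.** Let $\xi_0,S_1,\dots,S_k$ be tensor-valued polynomials on $SO(n)$ whose degrees sum to at most $D$, and define $\xi_j$ by (4.13). If $k<D$ and $2D\le p\le n$, then
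$$\|\mathbb E\xi_k\|_F^2\le\|[\xi_0]\|_{L^p}\prod_{j=1}^k\frac\Lambda p\|[S_j]\|_{L^p},$$
where $\Lambda$ is an absolute multiple of $D^7\log^2n$.

*Proof.* Primed operators act on $U'$. With $\psi=\mathcal L^{-1}\mathcal L'^{-1}[\xi_{j-1}]$, we have
$$[\xi_j]=\sum_{\iota,\iota'}\partial_\iota\partial'_{\iota'}\psi\cdot\partial_\iota\partial'_{\iota'}[S_j].$$
The product rule for $\mathcal L'$ turns this into
$$2[\xi_j]=\langle\nabla\psi,\nabla\mathcal L'[S_j]\rangle+\langle\nabla\mathcal L'\psi,\nabla[S_j]\rangle-\mathcal L'\langle\nabla\psi,\nabla[S_j]\rangle.$$
Let $q_j=p/(j+1)\in[2,n]$, so that $1/q_j=1/q_{j-1}+1/p$. Each term above contains two gradients, one Laplacian and, through $\psi$, two inverse Laplacians. Apply Hölder's inequality and Lemma 4.8, in one variable at a time. This gives
$$\|[\xi_j]\|_{L^{q_j}}\lesssim\frac{D^2n}{\sqrt{pq_{j-1}}}\cdot D^2n\cdot\Big(\frac{D\log n}n\Big)^2\,\|[\xi_{j-1}]\|_{L^{q_{j-1}}}\|[S_j]\|_{L^p}.$$
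The prefactor equals $D^6\sqrt j\log^2n/p$. Iterate, and use $\|\mathbb E\xi_k\|_F^2=\mathbb E[\xi_k]\le\|[\xi_k]\|_{L^{q_k}}$. ∎

**Lemma 4.8.** If $F$ is a polynomial of degree at most $D$ on $SO(n)$, $n\ge3$, and $2\le q\le n$, then
$$\|\nabla F\|_{L^q}\lesssim D\sqrt{\frac nq}\,\|F\|_{L^q},\qquad\|\mathcal LF\|_{L^q}\lesssim D^2n\|F\|_{L^q},\qquad\|\mathcal L^{-1}F\|_{L^q}\lesssim\frac{D\log n}n\|F\|_{L^q}.$$

*Proof.* The first bound adapts a rotation argument in Gauss space (Eskenazis and Ivanisvili, 2020). The function $\varphi(s)=F(e^{sB}U)$ is a trigonometric sum with frequencies bounded by $b=D\|B\|$. Such sums satisfy the interpolation formula (Boas, 1954, Chapter 11)
$$\varphi'(0)=\frac b{\pi^2}\sum_{k\in\mathbb Z}\frac{(-1)^k}{(k+1/2)^2}\,\varphi\Big(\frac{(k+1/2)\pi}b\Big).$$
Its absolute coefficients sum to $b$. By the invariance of Haar measure,
$$\|\partial_BF\|_{L^q}\le D\|B\|\,\|F\|_{L^q}.\tag{4.16}$$

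Take $B=\sum_\iota g_\iota E_\iota$ with independent standard normal $g_\iota$. Then $(\mathbb E\|B\|^q)^{1/q}\lesssim\sqrt n$ for $q\le n$. For fixed $U$, the variable $\partial_BF(U)$ is centered Gaussian, so its $L^q$ norm is of order $\sqrt q\,\|\nabla F(U)\|$. Averaging the $q$th power of (4.16) proves the first bound. The second follows from $\mathcal L=-\mathbb E_B\partial_B^2$ and two applications of (4.16).

The polynomials of degree at most $D$ form a translation-invariant space of dimension at most $n^{4D}$. Its reproducing kernel is constant on the diagonal, so $\|\cdot\|_{L^\infty}\le n^{2D}\|\cdot\|_{L^2}$ on this space. The operator $\mathcal L$ has spectral gap $n-1$, and $e^{-s\mathcal L}$ contracts $L^q$. Hence
$$\|e^{-s\mathcal L}(F-\mathbb EF)\|_{L^q}\le\min\{2,\ n^{2D}e^{-(n-1)s}\}\,\|F\|_{L^q}.$$
Integrating over $s>0$ proves the third bound. ∎

**Lemma 4.9.** For $n\ge6$ and $q\ge2$,
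$$\|\rho\|_{L^q}\lesssim\sqrt{q/n},\qquad\|\sigma\|_{L^q}\lesssim\frac{t^2+h^2\sqrt q+\lambda^2q}n.$$

*Proof.* The first claim is the usual moment bound for a coordinate of a uniform point on the sphere.

For the second, let $\Delta_0$ be the traceless part of $\Delta$, with eigenvalues $d_k$. Then $\sum d_k^2\le h^2$ and $|d_k|\le2\lambda$. The variable $\sigma-t^2/n$ has the law of $\operatorname{tr}(\Delta_0V\Delta_0V^\top)$ for a Haar matrix $V$. Since $\Delta_0$ commutes with a reflection, we may take $V$ to be Haar in $O(n)$.

Realize $V$ through the polar decomposition $Z=VP$ of an $n\times n$ standard Gaussian matrix, in which $V$ and $P$ are independent. By orthogonal invariance and Schur's lemma, $\mathbb E[P\Delta_0P]=c_n\Delta_0$, with the same $c_n$ for all traceless symmetric matrices. Testing on $e_1e_2^\top+e_2e_1^\top$ gives
$$c_n=\mathbb E(P_{11}P_{22}+P_{12}^2)\ge\frac{\mathbb E(\operatorname{tr}P)^2-n^2}{n(n-1)}.$$
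We have $\mathbb E\operatorname{tr}P^2=n^2$ and $\mathbb E\operatorname{tr}P^4\le3n^3$, so Hölder's inequality gives $\mathbb E\operatorname{tr}P\ge\sqrt{n^3/3}$. Thus $c_n\ge n/6$. Finally,
$$c_n\operatorname{tr}(\Delta_0V\Delta_0V^\top)=\mathbb E\big[\operatorname{tr}(\Delta_0Z\Delta_0Z^\top)\mid V\big].$$
The variable inside the conditional expectation has the law of $\sum_{k,l}d_kd_l(Z_{kl}^2-1)$. By Bernstein's inequality, its $L^q$ norm is $O(h^2\sqrt q+\lambda^2q)$. Jensen's inequality completes the proof. ∎

## References

- Abbe, E., Fan, J. and Wang, K. (2022). An $\ell_p$ theory of PCA and spectral clustering. *Ann. Statist.* 50.
- Anderson, T. W. and Bahadur, R. R. (1962). Classification into two multivariate normal distributions with different covariance matrices. *Ann. Math. Statist.* 33.
- Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *NeurIPS*.
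- Boas, R. P. (1954). *Entire Functions*. Academic Press.
- Brubaker, S. C. and Vempala, S. S. (2008). Isotropic PCA and affine-invariant clustering. *FOCS*.
- Cai, T. T. and Zhang, A. (2018). Rate-optimal perturbation bounds for singular subspaces with applications to high-dimensional statistics. *Ann. Statist.* 46.
- Cardoso, J.-F. (1989). Source separation using higher order moments. *ICASSP*.
- Chen, R. Y., Gittens, A. and Tropp, J. A. (2012). The masked sample covariance estimator: an analysis using matrix concentration inequalities. *Inf. Inference* 1.
- Chen, X. and Zhang, A. Y. (2021). Optimal clustering in anisotropic Gaussian mixture models. arXiv:2101.05402.
- Davis, D., Díaz, M. and Wang, K. (2021). Clustering a mixture of Gaussians with unknown covariance. arXiv:2110.01602.
- Diakonikolas, I. and Kane, D. M. (2022). Non-Gaussian component analysis via lattice basis reduction. *COLT*.
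- Eskenazis, A. and Ivanisvili, P. (2020). Dimension independent Bernstein–Markov inequalities in Gauss space. *J. Approx. Theory* 253.
- Hardt, M. and Price, E. (2015). Tight bounds for learning a mixture of two Gaussians. *STOC*.
- Hopkins, S. B., Schramm, T., Shi, J. and Steurer, D. (2016). Fast spectral algorithms from sum-of-squares proofs: tensor decomposition and planted sparse vectors. *STOC*.
- Huang, C. and Gu, Y. (2025). Covariance projected spectral clustering for high-dimensional anisotropic mixtures: practical algorithm and optimal rates. arXiv:2502.02580.
- Kalai, A. T., Moitra, A. and Valiant, G. (2010). Efficiently learning mixtures of two Gaussians. *STOC*.
- Kawamoto, K., Goto, Y. and Tsukuda, K. (2026). On spectral clustering under non-isotropic Gaussian mixture models. arXiv preprint.
- Loperfido, N. (2013). Skewness and the linear discriminant function. *Statist. Probab. Lett.* 83.
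- Móri, T. F., Rohatgi, V. K. and Székely, G. J. (1993). On multivariate skewness and kurtosis. *Theory Probab. Appl.* 38.
- Ndaoud, M. (2022). Sharp optimal recovery in the two component Gaussian mixture model. *Ann. Statist.* 50.
- Nourdin, I. and Peccati, G. (2010). Cumulants on the Wiener space. *J. Funct. Anal.* 258.
- Radojičić, U., Nordhausen, K. and Virta, J. (2025). Unsupervised linear discrimination using skewness. arXiv:2508.02412.
- Richard, E. and Montanari, A. (2014). A statistical model for tensor PCA. *NeurIPS*.
- Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.* 50.
- Tsirkas, K., Wang, L. and Zadik, I. (2026). The monotonicity of the Franz–Parisi potential is equivalent with low-degree MMSE lower bounds. arXiv:2603.20070.
- Zadik, I., Song, M. J., Wein, A. S. and Bruna, J. (2022). Lattice-based methods surpass sum-of-squares in clustering. *COLT*.
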